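\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[title]{appendix}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\Snp}{\mathcal{S}_{n,p}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\zz}{^{\top}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\gap}{\mathtt{StaGap}}
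\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{A Sharp Momentum Threshold for Gradient Approximation\\ in Optimization with Orthogonality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Retraction-free methods handle orthogonality constraints by following an explicit vector field that contains a penalty term.
Wang and Liu obtained such a field by approximating the gradient of a penalty function, and suggested that any unconstrained algorithm can be run along it.
We determine how far this holds for the heavy-ball method.
Consider objectives with Lipschitz gradient and normalized constants, a sufficiently large penalty parameter $\beta$, momentum $\theta$, and a stepsize in the classical range $\eta\lesssim(1-\theta)/\beta$.
We prove that there is a second threshold, of order $(1-\theta)^2\beta^{3/2}$.
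For stepsizes below it, the method started at rest from a feasible point has a dimension-free $O(1/k)$ rate on every Stiefel manifold.
For stepsizes above it, the same method can need a number of iterations exponential in the dimension to reach constant accuracy, and from a moving start it can cycle forever in $\bR^3$.
On the sphere, both negative results also hold for the landing and PLAM fields.
At the classical stepsize, the penalty parameter required is therefore of order $(1-\theta)^{-2/5}$.
\end{abstract}

\section{Introduction}

We study first-order methods for the problem
\begin{equation}\label{eq:opt}
\min_{X\in\bR^{n\times p}}\ f(X)\qquad \mathrm{s.\,t.}\quad X\zz X=I_p,
\end{equation}
whose feasible set is the Stiefel manifold $\Snp$.
To solve its decentralized version without retractions, Wang and Liu \cite{WL} use the direction
\begin{equation}\label{eq:H}
\begin{aligned}
H(X)&:=G(X)+\beta X(X\zz X-I_p),\\
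G(X)&:=\nabla f(X)\Big(\frac32I_p-\frac12X\zz X\Big)-X\sym\big(X\zz\nabla f(X)\big),
\end{aligned}
\end{equation}
where $\beta>0$ is a penalty parameter.
It comes from two techniques, called augmented Lagrangian estimation and gradient approximation.
They analyze one algorithm built on $H$, named VRSGT, and suggest that the two techniques make essentially every unconstrained algorithm applicable.
This paper finds the limit of that suggestion for the simplest method with momentum.

\subsection{Momentum Formulation}

The heavy-ball method \cite{Polyak} along $H$ is
\begin{equation}\label{eq:HB}
X_{k+1}=X_k+\theta(X_k-X_{k-1})-\eta H(X_k),
\end{equation}
with momentum $\theta\in[0,1)$ and stepsize $\eta>0$.
It \emph{starts at rest} if $X_{-1}=X_0$.
Progress is measured by the stationarity gap of \cite{WL} for a single agent,
\begin{equation*}
\gap(X):=\norm{G(X)}^2+\norm{X\zz X-I_p}^2 .
\end{equation*}

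On an $L$-smooth function that is bounded below, the heavy-ball method drives the gradient to zero for every $\theta<1$, provided that $\eta<2(1-\theta)/L$ \cite{ZK,Ochs}.
Here $L$ is of order $\beta$.
We ask whether $\eta\lesssim(1-\theta)/\beta$ remains sufficient for \eqref{eq:HB} and, if it does not, what else is needed.

\subsection{Existing Works}

\paragraph{Retraction-free fields.}
The closest relatives of $H$ are the PLAM direction \cite{GLY} and the landing field \cite{AP,AVGA}.
Fields of this kind have been combined with variance reduction \cite{WL,AVGA}, gradient tracking \cite{WL,Sun1} and EXTRA \cite{LH}.
They are not gradients in general, and their analyses show instead that they are descent directions for a merit function.
Momentum and adaptive variants designed specifically for the landing field appear in \cite{AP,Sun2,Zeng}.
Our results concern the unmodified iteration \eqref{eq:HB} and do not apply to those variants.

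\paragraph{Momentum with inexact gradients.}
Near $\Snp$, the direction $H$ is a gradient up to a relative error $O(1/\beta)$.
Upper and lower bounds for accelerated methods under relative errors are given in \cite{Vasin1,Vasin2} for convex problems.
The lower bounds choose the error adversarially, whereas the error in $H$ is determined by $f$.
Cycles of the heavy-ball method with exact gradients are constructed in \cite{LRP,GTD}, necessarily at stepsizes outside the range above.
We borrow from \cite{GTD} the strategy of prescribing an orbit and then interpolating the objective.

\paragraph{Motion under a stiff constraint.}
Iteration \eqref{eq:HB} discretizes the motion of a particle held near a manifold by a strong potential.
The separation of the fast normal oscillation from the slow tangential motion is classical \cite{RU,Bornemann}, as is the fact that a force with nonzero curl can do work along a closed path \cite{BS}.
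Both ideas guide our proofs.
What we need in addition are estimates that are uniform in time and dimension and use only a Lipschitz gradient.

\subsection{Our Contributions}

The following results hold for objectives normalized as in Assumption \ref{asp}, for $\beta$ above a constant, and for $\eta\lesssim(1-\theta)/\beta$.

\begin{enumerate}
\item If $\eta$ is at most a small multiple of $(1-\theta)^2\beta^{3/2}$, then \eqref{eq:HB}, started at rest on $\Snp$, has an $O(1/k)$ rate with constants independent of $n$ and $p$ (Theorem \ref{thm:upper}).

\item If $\eta$ is at least a large multiple of $(1-\theta)^2\beta^{3/2}$, the gap can stay above a constant for exponentially many iterations in the dimension, again from a feasible start at rest.
From a moving start there is an exactly periodic nonstationary orbit in $\bR^3$ (Theorem \ref{thm:lower}).

\item On the sphere, both negative results hold for a class of fields that contains $H$, PLAM and the landing field.
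\end{enumerate}

Thus no fixed large penalty parameter makes $H$ safe for all momentum parameters.
To our knowledge, neither side of this threshold was known.
Table \ref{tb} shows the consequence for the choice of $\beta$.

\begin{table}[ht]
\centering
\caption{Order of the penalty parameter for a dimension-free rate with $\eta=c_0(1-\theta)/\beta$ and a feasible start at rest. The function $h$ is defined in \eqref{eq:h}.}
\label{tb}
\begin{tabular}{c|c|c}
\toprule
Direction & Penalty parameter & Status\\
\midrule
Exact gradient $\nabla h$ (classical energy argument) & $1$ & sufficient\\
$H$, using only its relative error & $(1-\theta)^{-1/2}$ & sufficient\\
$H$ (this work) & $(1-\theta)^{-2/5}$ & necessary and sufficient\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations}

We write $\norm{\cdot}$ and $\ip{\cdot,\cdot}$ for the Frobenius norm and inner product, $\norm{\cdot}_2$ for the spectral norm, and $\sym(B)=(B+B\zz)/2$.
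For a unit vector $y$, let $\Pi_y=I-yy\zz$.
The relations $\alpha\lesssim\alpha'$ and $\alpha=O(\alpha')$ hide absolute constants, and $\alpha\asymp\alpha'$ means $\alpha\lesssim\alpha'\lesssim\alpha$.
In the lower bounds, constants may also depend on the functions $a$ and $b$ of Definition \ref{def:field}.

\section{Algorithmic Setting}

\subsection{Penalty Function and Gradient Approximation}

For the parameter $\sigma=-1/2$, the augmented Lagrangian estimation of \cite{WL} is the exact penalty function of Xiao and Liu \cite{XL},
\begin{equation}\label{eq:h}
h(X):=f(\cA(X))+\frac\beta4\norm{X\zz X-I_p}^2,\qquad
\cA(X):=X\Big(\frac32I_p-\frac12X\zz X\Big).
\end{equation}
Its gradient is given by \eqref{eq:H} with $\nabla f(\cA(X))$ in place of $\nabla f(X)$.
The gradient approximation moves the evaluation point from $\cA(X)$ to $X$.
The resulting error is of order $\norm{X\zz X-I_p}$ and vanishes on the manifold.

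\subsection{Retraction-Free Fields on the Sphere}

The lower bounds use only the following structure of $H$ for $p=1$.

\begin{definition}\label{def:field}
Let $a$ and $b$ be Lipschitz functions on $[1/2,2]$ with $a(1)>0$ and $b(1)=0$.
For $x=ry$ with $\norm y=1$ and $r\in[1/2,2]$, the associated \emph{retraction-free field} is
\begin{equation*}
\Phi(x):=a(r)\,\Pi_y\nabla f(x)+\Big(b(r)\ip{y,\nabla f(x)}+\beta r(r^2-1)\Big)y .
\end{equation*}
\end{definition}

The direction $H$ has $a=(3-r^2)/2$ and $b=3(1-r^2)/2$.
PLAM has $a=1$ and $b=1-r^2$.
The landing field has $a=r^2/2$ and $b=0$.

\subsection{Mechanical Scaling}

Set
\begin{equation*}
\delta:=\sqrt\eta,\qquad \gamma:=\frac{1-\theta}{\delta},\qquad U_k:=\frac{X_k-X_{k-1}}{\delta}.
\end{equation*}
Then \eqref{eq:HB} becomes
\begin{equation}\label{eq:mech}
U_{k+1}=U_k-\delta\big(\gamma U_k+H(X_k)\big),\qquad X_{k+1}=X_k+\delta U_{k+1},
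\end{equation}
a discretization of $\ddot X+\gamma\dot X+H(X)=0$ with time step $\delta$.
The classical stepsize range is $\beta\delta\lesssim\gamma$, and our threshold is $\gamma\asymp\beta^{-3/4}$.

The exponent has the following informal explanation.
The distance to the manifold oscillates with frequency of order $\sqrt\beta$.
At that frequency, an objective with Lipschitz gradient can modulate a unit speed, and hence the centrifugal force, by order $1/\beta$.
Resonance sustains an oscillation of amplitude $1/(\gamma\beta^{3/2})$.
The approximation error can convert this amplitude into a forward thrust of the same order.
The thrust overcomes the friction $\gamma$ when $\gamma^2\lesssim\beta^{-3/2}$.

\section{Convergence Analysis}

As in \cite{WL}, smoothness is required only on a bounded set.

\begin{assumption}\label{asp}
The function $f$ is differentiable.
For all $X$ and $Y$ in the convex set $\cK:=\{X\in\bR^{n\times p}\mid\norm X_2\le2\}$,
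\begin{equation*}
|f(X)-f(Y)|\le1,\qquad \norm{\nabla f(X)}\le1,\qquad \norm{\nabla f(X)-\nabla f(Y)}\le\norm{X-Y}.
\end{equation*}
\end{assumption}

The value $1$ is a normalization, since replacing $(f,\beta,\eta)$ by $(f/L,\beta/L,L\eta)$ does not change the iterates.
The next theorem is proved in Appendix \ref{apx:upper}.

\begin{theorem}\label{thm:upper}
There are absolute constants $c_0\in(0,1/4]$ and $c_1,\beta_0,C>0$ with the following property.
Suppose that Assumption \ref{asp} holds, $\beta\ge\beta_0$, $\theta\in[0,1)$, and
\begin{equation*}
0<\eta\le\min\Big\{\frac{c_0(1-\theta)}{\beta},\ c_1(1-\theta)^2\beta^{3/2}\Big\}.
\end{equation*}
Then the iterates of \eqref{eq:HB} with $X_{-1}=X_0\in\Snp$ satisfy
\begin{equation}\label{eq:rate}
\sum_{k=0}^\infty\gap(X_k)\le C\Big(\frac{\beta}{1-\theta}+\frac{1-\theta}{\eta}\Big).
\end{equation}
\end{theorem}

In particular, the gap tends to zero, and the smallest gap among the first $k$ iterates is at most the right side of \eqref{eq:rate} divided by $k$.

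\section{Lower Bounds}

The second restriction on $\eta$ cannot be relaxed by more than a constant factor.
The proof of the next theorem is in Appendix \ref{apx:lower}.

\begin{theorem}\label{thm:lower}
Let $p=1$, and run \eqref{eq:HB} with a retraction-free field $\Phi$ in place of $H$.
There are positive constants $\beta_1,C_1,c,n_0$, depending only on $a$ and $b$, such that the following hold whenever $\beta\ge\beta_1$, $\theta\in[0,1)$ and
\begin{equation}\label{eq:bad}
C_1(1-\theta)^2\beta^{3/2}\le\eta\le\frac{1-\theta}{\beta}.
\end{equation}
\begin{enumerate}
\item[(i)] For every $n\ge n_0$, there are a function $f$ satisfying Assumption \ref{asp} and a unit vector $x_{-1}=x_0\in\bR^n$ such that $\gap(x_k)\ge c$ for all $0\le k\le e^{cn}/\sqrt\eta$.
\item[(ii)] For $n=3$, there are a function $f$ satisfying Assumption \ref{asp} and a pair $(x_{-1},x_0)$ whose orbit is periodic, stays within $O(\beta^{-3/4})$ of the sphere, and satisfies $\gap(x_k)\ge c$ for all $k$.
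\end{enumerate}
In both cases $\nabla f$ is $1$-Lipschitz on all of $\bR^n$.
\end{theorem}

For $H$, the examples extend to any number of columns.
Take $X=\operatorname{diag}(x,I_{p-1})$ with $x\in\bR^{n-p+1}$, and let $f$ depend only on the block $x$.
Then $H(X)=\operatorname{diag}(H(x),0)$, so (i) holds with $n-p+1$ in place of $n$.

They also extend to every network.
Add the heavy-ball term to each agent's update in VRSGT, let all sample costs equal $f$, and use a common initialization.
The variance-reduced estimator and the tracking variable then both equal $H(X_k)$, so every agent runs \eqref{eq:HB}.

Substituting the classical stepsize into the two theorems gives the following corollary.

\begin{corollary}
Let $\beta\ge\max\{\beta_0,\beta_1\}$ and $\eta=c_0(1-\theta)/\beta$.
If $(1-\theta)\beta^{5/2}\ge c_0/c_1$, then under Assumption \ref{asp} iteration \eqref{eq:HB}, started at rest on $\Snp$, reaches gap $\epsilon$ within $O(\beta/((1-\theta)\epsilon))$ iterations.
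If $(1-\theta)\beta^{5/2}\le c_0/C_1$, both conclusions of Theorem \ref{thm:lower} hold for $H$.
\end{corollary}

\section{Concluding Remarks}

Under momentum, the approximate gradient $H$ is not interchangeable with the gradient of the penalty function.
At the classical stepsize, using it requires a penalty parameter of order $(1-\theta)^{-2/5}$.
Evaluating $\nabla f$ at $\cA(X)$, as in \cite{XL}, removes this requirement and still uses one gradient per iteration.

Our convergence theorem is for a single agent with exact gradients and a feasible start at rest.
Our hard objectives depend on $(\beta,\theta,\eta)$ and are only guaranteed to have a Lipschitz gradient.
We leave open the thresholds for infeasible starts and for objectives with bounded higher derivatives.

\begin{appendices}

\section{Proof of Theorem \ref{thm:upper}}\label{apx:upper}

Throughout this appendix, Assumption \ref{asp} holds, $\beta$ exceeds a large absolute constant, and $\beta\delta\le c_0\gamma$ for a small absolute constant $c_0\le1/4$.
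In particular, $\beta\delta^2\le1$.
For $X\in\cK$ we write
\begin{equation*}
R:=X\zz X-I_p,\qquad X\zz\nabla f(X)=S+Q,
\end{equation*}
with $S$ symmetric and $Q$ skew-symmetric.
A subscript $k$ denotes evaluation at $X_k$.
The last part of the next lemma repeats the calculation behind \cite[Lemma 2.1]{WL}.

\begin{lemma}\label{le:basic}
On $\cK$, the maps $G$ and $S$ are bounded and Lipschitz with absolute constants, the maps $H$ and $\nabla h$ are $O(\beta)$-Lipschitz, and $\norm{\nabla h-H}\lesssim\norm R$.
Moreover, $\cA(\cK)\subset\cK$ and
\begin{equation}\label{eq:XG}
X\zz G=Q-\tfrac12(S+Q)R-RS .
\end{equation}
If $\norm R\le1/6$, then
\begin{equation}\label{eq:coercive}
|\ip{G,XR}|\le\tfrac74\norm R^2,\qquad \norm H^2\ge\norm G^2+\tfrac12\beta^2\norm R^2 .
\end{equation}
\end{lemma}

\begin{proof}
The map $\cA$ sends a singular value $s\in[0,2]$ to $|s(3-s^2)/2|\le1$.
The bounds and Lipschitz estimates follow from $\norm{YY'}\le\norm Y_2\norm{Y'}$.
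The estimate of $\nabla h-H$ follows from $\cA(X)-X=-XR/2$.
Multiplying $G=\nabla f(X)(I_p-R/2)-XS$ by $X\zz$ gives \eqref{eq:XG}, and hence $\ip{G,XR}=-\frac32\ip{S,R^2}$.
If $\norm R\le1/6$, then $\norm S\le7/6$ and $\norm{XR}^2\ge\frac56\norm R^2$.
Expanding $\norm{G+\beta XR}^2$ proves \eqref{eq:coercive} for $\beta\ge11$.
\end{proof}

Define
\begin{equation*}
\cE_k:=h(X_k)-\inf_\cK f+\frac\theta2\norm{U_k}^2+\frac{\gamma\delta}4\sum_{j=0}^k\norm{U_j}^2,\qquad
q_k:=\big(\norm{U_k}^2+\norm{G_k}^2+\beta\norm{R_k}^2\big)^{1/2}.
\end{equation*}
The initialization gives $\cE_0\le1$.
We will prove by induction on $K$ that
\begin{equation}\label{eq:ind}
X_k\in\cK\quad\text{and}\quad\cE_k\le2\qquad\text{for }0\le k\le K .
\end{equation}
Below, sums without limits run over $0\le k\le K$.

\begin{lemma}\label{le:energy}
Suppose that \eqref{eq:ind} holds. Then $X_{K+1}\in\cK$, $q_k\lesssim1$ for $k\le K$, and
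\begin{equation}\label{eq:energy}
\cE_{K+1}\le1+O\Big(\frac\delta\gamma\sum\norm{R_k}^2\Big),\qquad
\delta\sum\norm{H_k}^2\lesssim\frac\beta\gamma+\gamma .
\end{equation}
If $\gamma\le1$, then also $\delta\sum q_k^2\lesssim1/\gamma$.
\end{lemma}

\begin{proof}
By \eqref{eq:ind}, we have $\norm{R_k}^2\le8/\beta$, $\theta\norm{U_k}^2\le4$ and $\delta\sum\norm{U_k}^2\le8/\gamma$.
Hence $\norm{H_k}\lesssim\sqrt\beta$, and $U_{k+1}=\theta U_k-\delta H_k=O(1)$ for $k\le K$.
Thus $q_k\lesssim1$.
Since $\norm{X_{K+1}-X_K}\lesssim\beta^{-1/2}$, we also have $X_{K+1}\in\cK$.

Taking the inner product of the velocity update with $U_{k+1}$ gives
\begin{equation*}
\delta\ip{H_k,U_{k+1}}\le\frac\theta2\norm{U_k}^2-\frac\theta2\norm{U_{k+1}}^2-\gamma\delta\norm{U_{k+1}}^2 .
\end{equation*}
For small $c_0$, the smoothness of $h$ gives
$h(X_{k+1})-h(X_k)\le\delta\ip{\nabla h(X_k),U_{k+1}}+\frac{\gamma\delta}2\norm{U_{k+1}}^2$.
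Therefore
\begin{equation*}
\cE_{k+1}-\cE_k\le\delta\ip{\nabla h(X_k)-H_k,U_{k+1}}-\frac{\gamma\delta}4\norm{U_{k+1}}^2\lesssim\frac\delta\gamma\norm{R_k}^2,
\end{equation*}
which proves the first part of \eqref{eq:energy}.

Let $F$ be $H$ or $G$, with Lipschitz constant $L_F$.
Summation by parts in \eqref{eq:mech}, with $U_0=0$, yields
\begin{align*}
\delta\sum\ip{H_k,F_k}
&=\sum_{k=1}^K\ip{U_k,F_k-F_{k-1}}-\ip{U_{K+1},F_K}-\gamma\delta\sum\ip{U_k,F_k}\\
&\le\frac{8(L_F+\gamma^2)}\gamma+O(\norm{F_K})+\frac\delta4\sum\norm{F_k}^2 .
\end{align*}
For $F=H$ this proves the second part of \eqref{eq:energy}, because $\sqrt\beta\le\beta/\gamma+\gamma$.
If $\gamma\le1$, then \eqref{eq:coercive} gives $\beta\delta\sum\norm{R_k}^2\lesssim1/\gamma$.
Taking $F=G$ and using $\ip{H,G}\ge\norm G^2-\frac74\beta\norm R^2$, we obtain $\delta\sum\norm{G_k}^2\lesssim1/\gamma$.
\end{proof}

Combining \eqref{eq:coercive} and \eqref{eq:energy} gives
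\begin{equation}\label{eq:crude}
\frac\delta\gamma\sum\norm{R_k}^2\lesssim\frac1{\gamma^2\beta}+\frac1{\beta^2}.
\end{equation}
This closes the induction when $\gamma^2\beta$ is large, which is the second row of Table \ref{tb}.
If the method uses $\nabla h$, the same calculation shows that $\cE_k$ is nonincreasing, which gives the first row.
The main step is the following improvement of \eqref{eq:crude}.

\begin{proposition}\label{prop:normal}
Suppose that \eqref{eq:ind} holds and $\beta^{-3/4}\le\gamma\le1$. Then
\begin{equation*}
\frac\delta\gamma\sum\norm{R_k}^2\lesssim\frac1{\gamma^2\beta^{3/2}} .
\end{equation*}
\end{proposition}

\begin{proof}
\textbf{Step 1: Interpolation.}
Define a $C^1$ curve $X(t)$ on $[-\delta/2,(K+1/2)\delta]$, with velocity $U=\dot X$, as follows.
It starts at $X_0$ with zero velocity, and $\dot U=-\gamma U_k-H_k$ on the cell $|t-k\delta|<\delta/2$.
By \eqref{eq:mech}, at the left end of this cell we have $U=U_k$ and $X=X_k-\delta U_k/2$.
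Set $q(t)=q_k$ on the cell.
All integrals below are over the whole time interval.
Lemma \ref{le:energy} gives $q\lesssim1$ and $\int q^2\lesssim1/\gamma$.

From now on $R,G,S,Q$ are evaluated at $X(t)$.
Let $P:=\dot R=X\zz U+U\zz X$.
Since $\dot U=O(\sqrt\beta q)$, on the $k$-th cell we have $U-U_k=O(\delta\sqrt\beta q)$ and
\begin{equation}\label{eq:cell}
X-X_k=(t-k\delta)U+O(\delta^2\sqrt\beta q),\qquad R-R_k=(t-k\delta)P+O(\delta^2\sqrt\beta q).
\end{equation}
Thus $U$, $P$, $G$ and $\sqrt\beta R$ are $O(q)$, and $\norm R\le1/6$.
The derivatives $\dot G$ and $\dot S$ exist almost everywhere and are $O(q)$.
We have $H(X)-H_k=G-G_k+\beta X(R-R_k)+\beta(X-X_k)R_k$.
Together with \eqref{eq:cell} and $\beta\delta\le\gamma/4$, this gives
\begin{equation}\label{eq:ode}
\dot U=-\beta XR-\Psi,\qquad \Psi=G+\gamma U-\varsigma XP+O(\gamma q/\sqrt\beta),
\end{equation}
where $\varsigma(t)=\beta(t-k\delta)$ satisfies $|\varsigma|\le\gamma/8$.
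In particular, $\Psi=G+O(\gamma q)$.

Introduce
\begin{equation*}
A:=X\zz U-U\zz X,\qquad V:=U\zz U,\qquad \tilde V:=V+\frac\beta2R^2,\qquad B:=2\sym(U\zz G).
\end{equation*}
All four are $O(q)$.
On symmetric matrices define $\cT Y:=\sym(AY)$.
The operator $\cT$ is skew-adjoint, and $\ip{Y',\cT Y}=0$ whenever $Y$ and $Y'$ commute.
From \eqref{eq:ode}, \eqref{eq:XG} and $U\zz X=(P-A)/2$, we obtain
\begin{equation}\label{eq:der}
\begin{aligned}
\dot P&=2V-2\beta(R+R^2)+O(\norm R+\gamma q),&\qquad \dot A&=-2Q+O(\norm R+\gamma q),\\
\dot{\tilde V}&=-B+\beta\cT R+O(\gamma q),& \dot B&=-2\beta\sym(RX\zz G)+O(q).
\end{aligned}
\end{equation}

\textbf{Step 2: The normal energy.}
Let
\begin{equation*}
\cN:=\frac18\norm P^2+\frac\beta4\norm R^2-\frac12\ip{V,R}.
\end{equation*}
Equation \eqref{eq:ode} gives the exact identities
\begin{equation*}
\dot P=2V-2\beta(R+R^2)-2\sym(X\zz\Psi),\qquad \dot V=-\beta\sym(PR)+\beta\cT R-2\sym(U\zz\Psi).
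\end{equation*}
When these are substituted into $\dot\cN$, every term without $\Psi$ cancels, and
$\dot\cN=-\frac12\ip{P,X\zz\Psi}+\ip{U\zz\Psi,R}$.
Now $\ip{P,X\zz U}=\frac12\norm P^2$ and $\frac12|\varsigma|\norm{XP}^2\le\frac\gamma8\norm P^2$.
With \eqref{eq:XG}, it follows that
\begin{equation}\label{eq:Ndot}
\dot\cN\le-\frac\gamma8\norm P^2+\frac34\ip{P,SR}+\frac14\ip{P,QR}+\frac12\ip{B,R}+O(\gamma q^2/\sqrt\beta).
\end{equation}

\textbf{Step 3: The three coupling terms have small integrals.}
Put
\begin{equation*}
Z:=\beta^{-1/2}+\int\norm R^2+\frac1\beta\int q\norm P,
\end{equation*}
and write $\alpha\equiv\alpha'$ if $|\int(\alpha-\alpha')|\lesssim Z$.
The derivative of a Lipschitz function of size $O(\beta^{-1/2})$ is $\equiv0$.
So is every term of size
\begin{equation*}
O\big(\norm R^2+q\norm P/\beta+\gamma q^2/\sqrt\beta\big).
\end{equation*}
Since $\gamma\ge1/\beta$, this covers terms of size $\gamma q\norm R$, $q\norm R/\beta$ and $\gamma q^2/\beta$.

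For a symmetric Lipschitz function $Y(t)=O(q)$, differentiating $\ip{Y,P}/(2\beta)$ and using \eqref{eq:der} gives
\begin{equation}\label{eq:parts}
\ip{Y,R}\equiv\frac1{2\beta}\ip{\dot Y,P}+\frac1\beta\ip{Y,V}.
\end{equation}
First take $Y=\cT\tilde V$.
Then $\ip{Y,R}=-\ip{V,\cT R}$ and $\dot Y=\beta\cT^2R+O(q)$.
Also $\ip{Y,V}=\ip{Y,V-\tilde V}=O(\beta\norm R^2)$.
Hence
\begin{equation}\label{eq:VTR}
\ip{V,\cT R}\equiv\frac12\ip{\cT R,\cT P}=\frac14\frac{d}{dt}\norm{\cT R}^2+O(\norm R^2)\equiv0 .
\end{equation}
Three more differentiations, using \eqref{eq:der} and $\dot S=O(q)$, give
\begin{align*}
0&\equiv\frac d{dt}\ip{R,SR}\equiv2\ip{P,SR},\\
0&\equiv\frac d{dt}\ip{P,\cT R}\equiv2\ip{V,\cT R}-2\ip{P,QR},\\
0&\equiv\frac d{dt}\frac{\norm{\tilde V}^2}{2\beta}\equiv\ip{V,\cT R}-\frac1\beta\ip{B,V}.
\end{align*}
By \eqref{eq:VTR}, each of $\ip{P,SR}$, $\ip{P,QR}$ and $\ip{B,V}/\beta$ is $\equiv0$.
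Finally, take $Y=B$ in \eqref{eq:parts}.
Since $X\zz G=Q+O(\norm R)$ and $\ip{RQ,P}=-\ip{P,QR}$,
\begin{equation*}
\ip{B,R}\equiv\ip{P,QR}+\frac1\beta\ip{B,V}\equiv0 .
\end{equation*}

\textbf{Step 4: Conclusion.}
Let $\Sigma:=\int\norm P^2$.
Initially $\cN=0$, and at all times $\cN\ge-O(\beta^{-1/2})$.
Integrating \eqref{eq:Ndot} therefore gives $\gamma\Sigma\lesssim Z$.
On the other hand, \eqref{eq:der} implies
\begin{equation*}
\frac d{dt}\ip{R,P}=\norm P^2-2\beta\ip{R,R+R^2}+O(q\norm R)\le\norm P^2-\beta\norm R^2+O(q^2/\beta).
\end{equation*}
Since $\ip{R,P}=O(\beta^{-1/2})$, we obtain
\begin{equation}\label{eq:virial}
\int\norm R^2\lesssim\frac\Sigma\beta+\frac1{\gamma\beta^{3/2}} .
\end{equation}
The Cauchy--Schwarz inequality and $\gamma\ge\beta^{-3/4}$ now give
\begin{equation*}
\gamma\Sigma\lesssim\beta^{-1/2}+\frac\Sigma\beta+\frac{\sqrt{\gamma\Sigma}}{\beta\gamma}
\le\beta^{-1/2}+\beta^{-1/4}\gamma\Sigma+\beta^{-1/4}\sqrt{\gamma\Sigma}.
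\end{equation*}
For large $\beta$ this forces $\gamma\Sigma\lesssim\beta^{-1/2}$.
By \eqref{eq:virial}, $\int\norm R^2\lesssim1/(\gamma\beta^{3/2})$.
Finally, \eqref{eq:cell} gives $\delta\sum\norm{R_k}^2\lesssim\int\norm R^2+\delta^2/\gamma$, and $\delta\le1/\beta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
The second stepsize condition says that $\gamma^2\beta^{3/2}\ge1/c_1$.
Take $c_1\le1$ and assume \eqref{eq:ind}.
Apply Lemma \ref{le:energy}, together with \eqref{eq:crude} if $\gamma\ge1$ and with Proposition \ref{prop:normal} otherwise.
This gives $\cE_{K+1}\le1+O(c_1+1/\beta)$, which is at most $2$ for small $c_1$ and large $\beta_0$.
Thus \eqref{eq:ind} holds for every $K$.
By \eqref{eq:coercive} and \eqref{eq:energy},
\begin{equation*}
\sum_{k=0}^\infty\gap(X_k)\le\sum_{k=0}^\infty\norm{H_k}^2\lesssim\frac{\beta}{\gamma\delta}+\frac\gamma\delta=\frac\beta{1-\theta}+\frac{1-\theta}\eta .\qedhere
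\end{equation*}
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{apx:lower}

We prescribe points, gradients and function values along an orbit, and then apply the following dimension-free extension theorem \cite{Wells,LG}; see also \cite{ALM}.

\begin{theorem}\label{thm:ext}
Suppose that finitely many triples $(x_k,\phi_k,g_k)\in\bR^n\times\bR\times\bR^n$ satisfy, for all $j$ and $k$,
\begin{equation}\label{eq:whitney}
\norm{g_k-g_j}\le M\norm{x_k-x_j},\qquad |\phi_k-\phi_j-\ip{g_j,x_k-x_j}|\le M\norm{x_k-x_j}^2 .
\end{equation}
Then there is a differentiable $f:\bR^n\to\bR$ with $f(x_k)=\phi_k$ and $\nabla f(x_k)=g_k$, whose gradient has Lipschitz constant at most an absolute multiple of $M$.
\end{theorem}

Our data will have $M\lesssim1$ and $\norm{g_0}\lesssim1$.
Hence $f/L_0$ will satisfy Assumption \ref{asp}, with a globally $1$-Lipschitz gradient, for a constant $L_0\ge1$.
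The iterates for $(f/L_0,\beta,\eta)$ are those for $(f,L_0\beta,\eta/L_0)$, so it suffices to carry out the construction for the latter parameters.
We rename them $\beta$ and $\eta$.
By \eqref{eq:bad}, with $\beta_1$ and $C_1$ large, we may assume that
\begin{equation}\label{eq:eps}
\ve:=\gamma\beta^{3/4}+\beta^{-1/4}\ \text{ is sufficiently small},\qquad \delta\le\gamma/\beta\le\ve\beta^{-7/4}.
\end{equation}

\subsection{Tracks on the Sphere}

Let $y_0$ be a unit vector and let $\Omega$ be skew-symmetric with $\norm\Omega_2\le1$. Put
\begin{equation*}
\Gamma(\tau):=e^{\tau\Omega}y_0,\qquad \mu:=\norm{\Omega y_0}^2,\qquad \kappa(\tau):=1-\ip{y_0,\Gamma(\tau)} .
\end{equation*}
We call $\Gamma$ a \emph{track of range $\Lambda$} if
\begin{equation}\label{eq:track}
\mu\gtrsim1,\qquad \norm{\Pi_{y_0}\Omega^2y_0}\gtrsim1,\qquad \kappa(\tau)\gtrsim\min\{\tau^2,1\}\ \text{ for }|\tau|\le\Lambda .
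\end{equation}
The function $\kappa$ is even. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\kappa(\tau)=\tfrac12\mu\tau^2+O(\tau^4),\qquad \Pi_{y_0}\Gamma(\tau)=\tau\Omega y_0+\tau^2\xi(\tau),
\end{equation}
where $\xi$ and $\xi'$ are $O(1)$, and $\xi(0)=\frac12\Pi_{y_0}\Omega^2y_0$ is orthogonal to $\Omega y_0$.

\begin{lemma}\label{le:track}
For all large $n$, there is a track of range $e^{c_2n}$ in $\bR^n$, where $c_2>0$ is absolute.
\end{lemma}

\begin{proof}
Work in $\bC^m\subset\bR^n$ with $m=\lfloor n/2\rfloor$.
Take $y_0=m^{-1/2}(1,\dots,1)$ and $\Omega=\operatorname{diag}(i\nu_j)$, with the $\nu_j$ independent and uniform on $[0,1]$.
Then $\mu=\frac1m\sum\nu_j^2$ concentrates at $1/3$, and $\norm{\Pi_{y_0}\Omega^2y_0}^2=\frac1m\sum\nu_j^4-\mu^2$ concentrates at $4/45$.
The function $\kappa(\tau)=\frac1m\sum(1-\cos\nu_j\tau)$ is $1$-Lipschitz and is at least $\mu\tau^2/3$ on $[0,1]$.
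For $\tau\ge1$ its mean is $1-\sin\tau/\tau\ge0.15$.
By Hoeffding's inequality and a union bound over a grid of spacing $0.05$, we have $\kappa\ge0.05$ on $[1,e^{c_2n}]$ with probability tending to one, if $c_2$ is small.
\end{proof}

\subsection{Orbits along a Track}

Fix a track. An orbit is specified by initial radii $r_{-1},r_0$ and two control sequences: an angular momentum $\ell_k$ for $k\ge-1$, and a radial derivative $s_k$ for $k\ge0$.
The controls will always satisfy
\begin{equation}\label{eq:controls}
0\le\ell_k\le2,\qquad |\ell_k-\ell_{k-1}|\lesssim\delta,\qquad |s_k|\le\beta^{-1/2}.
\end{equation}
Set $\tau_0=0$ and
\begin{equation*}
w_k:=\frac{\ell_k}{r_kr_{k+1}},\qquad \tau_{k+1}-\tau_k:=\delta w_k,\qquad y_k:=\Gamma(\tau_k),\qquad x_k:=r_ky_k .
\end{equation*}
For $k\ge0$, the radius $r_{k+1}$ is defined by
\begin{equation}\label{eq:radial}
\begin{aligned}
&r_{k+1}\big(1-\kappa(\delta w_k)\big)-(1+\theta)r_k+\theta r_{k-1}\big(1-\kappa(\delta w_{k-1})\big)\\
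&\hspace{4cm}+\delta^2\big(\beta r_k(r_k^2-1)+b(r_k)s_k\big)=0 .
\end{aligned}
\end{equation}
With $F_k:=(\ell_k-\theta\ell_{k-1})/\delta=O(1)$ and $\phi_0:=0$, define
\begin{equation}\label{eq:data}
\begin{aligned}
T_k&:=\frac{F_k}{r_k}\Omega y_0+r_{k+1}w_k^2\,\xi(\delta w_k)+\theta r_{k-1}w_{k-1}^2\,\xi(-\delta w_{k-1}),\\
g_k&:=s_ky_k-\frac{e^{\tau_k\Omega}T_k}{a(r_k)},\qquad \phi_{k+1}:=\phi_k+\ip{g_k,x_{k+1}-x_k}.
\end{aligned}
\end{equation}
If $\nabla f(x_k)=g_k$, then
\begin{equation}\label{eq:exact}
x_{k+1}-(1+\theta)x_k+\theta x_{k-1}+\eta\Phi(x_k)=0 .
\end{equation}
Indeed, the component of \eqref{eq:exact} along $y_k$ is \eqref{eq:radial}.
By \eqref{eq:taylor}, $\Pi_{y_k}(x_{k+1}+\theta x_{k-1})=\delta^2e^{\tau_k\Omega}T_k$, so the orthogonal component also vanishes.

To analyze \eqref{eq:radial}, consider the potential
\begin{equation*}
\cW(r):=\frac\beta4(r^2-1)^2+\frac{\mu}{2r^2}
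\end{equation*}
on $[0.9,1.1]$.
There $\cW/\beta$ is uniformly strongly convex with uniformly bounded derivatives, and its minimizer is $r_*=1+O(1/\beta)$.
Let
\begin{equation*}
\chi(r):=\operatorname{sign}(r-r_*)\sqrt{2(\cW(r)-\cW(r_*))},\qquad \omega:=\chi'(r_*)\in[\sqrt\beta,2\sqrt\beta].
\end{equation*}
Then $\chi$ is smooth, $\chi\chi'=\cW'$, $\chi'\asymp\sqrt\beta$, and $\chi'',\chi'''=O(\sqrt\beta)$.
Put
\begin{equation*}
v_k:=\frac{r_k-r_{k-1}}\delta,\qquad z_k:=v_k+i\chi(r_k),\qquad u_k:=\mu(\ell_k^2-1),\qquad \tilde\phi_k:=\phi_k+\frac{u_{k-1}}{2a(1)} .
\end{equation*}
The complex number $z_k$ records the amplitude and phase of the normal oscillation.

\begin{lemma}\label{le:reduced}
Suppose that \eqref{eq:controls} holds and $|z_k|\le2\beta^{-1/4}$.
Then $r_k=1+O(\beta^{-3/4})$ and $\chi'(r_k)=\omega+O(\beta^{-1/4})$.
Equation \eqref{eq:radial} has a unique solution $r_{k+1}\in[0.9,1.1]$, which depends continuously on the data, and
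\begin{align}
v_{k+1}&=v_k-\delta\cW'(r_k)+\delta u_k/r_k^3+O(\delta\ve/\beta),\label{eq:v}\\
z_{k+1}&=e^{i\delta\chi'(r_k)}z_k+\delta u_k/r_k^3+O(\delta\ve/\beta).\label{eq:z}
\end{align}
If moreover $|u_k|\le1/\beta$ and $|u_k-u_{k-1}|\lesssim\delta\beta^{-1/2}$, then $u_k/r_k^3$ can be replaced by $u_k$ in these formulas, and
\begin{equation}\label{eq:phi}
\tilde\phi_{k+1}-\tilde\phi_k=\delta s_kv_k+O(\delta\ve\beta^{-3/4}).
\end{equation}
\end{lemma}

\begin{proof}
The first two estimates follow from the properties of $\chi$.
Equation \eqref{eq:radial} has the form $r_{k+1}=r_k+\theta\delta v_k+O(\delta^2\beta^{1/4})$, and its right side is $O(\delta^2)$-Lipschitz in $r_{k+1}$.
The contraction principle gives existence, uniqueness and continuity.
It also follows that $v_{k+1}-v_k=O(\delta\beta^{1/4})$ and $|r_{k\pm1}-r_k|\le\delta$.

By \eqref{eq:taylor} and \eqref{eq:controls},
\begin{equation*}
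\delta^{-2}\big(r_{k+1}\kappa(\delta w_k)+\theta r_{k-1}\kappa(\delta w_{k-1})\big)=\mu\ell_k^2/r_k^3+O(\delta).
\end{equation*}
Each of $\delta$, $\gamma v_k$ and $b(r_k)s_k$ is $O(\ve/\beta)$, by \eqref{eq:eps} and $b(1)=0$.
This proves \eqref{eq:v}.
Next,
\begin{align*}
\chi(r_{k+1})&=\chi(r_k)+\delta\chi'(r_k)v_k+O(\delta^2\beta^{3/4}),\\
e^{i\delta\chi'(r_k)}z_k&=z_k+i\delta\chi'(r_k)z_k+O(\delta^2\beta^{3/4}).
\end{align*}
Since $\cW'=\chi\chi'$ and $\delta\beta^{3/4}\le\ve/\beta$, we obtain \eqref{eq:z}.

Finally, \eqref{eq:taylor}, \eqref{eq:data} and $\xi(0)\perp\Omega y_0$ give
\begin{equation*}
\phi_{k+1}-\phi_k=\delta s_kv_k-\frac{\delta\mu\ell_kF_k}{a(r_k)r_k^2}+O(\delta^2)
=\delta s_kv_k-\frac{u_k-u_{k-1}}{2a(r_k)r_k^2}+O(\delta\gamma).
\end{equation*}
Under the additional hypotheses, replacing $a(r_k)r_k^2$ by $a(1)$ costs $O(\delta\beta^{-5/4})$, and $u_k/r_k^3-u_k=O(\beta^{-7/4})$.
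The remaining claims follow.
\end{proof}

\begin{lemma}\label{le:interp}
Suppose that \eqref{eq:controls} holds and that, for all $k\ge0$,
\begin{equation}\label{eq:good}
\begin{gathered}
|z_k|\le2\beta^{-1/4},\qquad |\phi_k|\lesssim1,\qquad \ell_k\gtrsim\delta,\qquad |F_k|+\ell_k\gtrsim1,\\
|F_{k+1}-F_k|+|s_{k+1}-s_k|+|r_{k+1}-r_k|\lesssim\delta\ell_k .
\end{gathered}
\end{equation}
Then $\norm{g_k}\lesssim1$ and $\norm{\Pi_{y_k}g_k}\gtrsim1$.
Moreover, \eqref{eq:whitney} holds with $M\lesssim1$ for all $j,k\ge0$ with $|\tau_k-\tau_j|\le\Lambda$.
\end{lemma}

\begin{proof}
Up to $O(\delta)$, the vector $T_k$ is a combination of the orthogonal vectors $\Omega y_0$ and $\xi(0)$.
The coefficients are bounded, and their absolute values are $\gtrsim|F_k|$ and $\gtrsim\ell_k^2$, respectively.
With \eqref{eq:track}, this proves the first two claims.

We have $w_{k-1},w_k,w_{k+1}=O(\ell_k)$, and consecutive values of $w$ differ by $O(\delta)$.
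Hence \eqref{eq:data} and \eqref{eq:good} give
\begin{equation*}
\norm{x_{k+1}-x_k}+\norm{g_{k+1}-g_k}\lesssim\delta\ell_k\asymp\tau_{k+1}-\tau_k .
\end{equation*}
Let $D=|\tau_k-\tau_j|$.
Summing gives $\norm{g_k-g_j}\lesssim\min\{D,1\}$.
Up to sign, $\phi_k-\phi_j-\ip{g_j,x_k-x_j}$ is the sum of $\ip{g_m-g_j,x_{m+1}-x_m}$ over the steps between $j$ and $k$.
It is therefore $O(D^2)$, and it is also $O(1)$.
On the other hand, $\norm{x_k-x_j}^2\ge2r_jr_k\kappa(D)\gtrsim\min\{D^2,1\}$ when $D\le\Lambda$.
\end{proof}

If $\nabla f(x_k)=g_k$, then $\norm{G(x_k)}\ge\frac12(3-r_k^2)\norm{\Pi_{y_k}g_k}\gtrsim1$.
It remains to find controls that satisfy \eqref{eq:good}.
The essential requirement is that $\phi_k$ stay bounded in spite of the friction.

\subsection{Resonant Controls}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}(i)]
Use the track of Lemma \ref{le:track} and take $r_{-1}=r_0=1$.
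Put $t_k=(k+1)\delta$ and $\ell_k=\lambda(t_k)$.
We construct $\lambda$ as a $C^1$ function with $\lambda(0)=0$ whose derivative is bounded and $O(1)$-Lipschitz.
Then $x_{-1}=x_0=y_0$ and $|F_{k+1}-F_k|\lesssim\delta$.
The estimates below are proved inductively together with the bound $|z_k|\le2\beta^{-1/4}$, so that Lemma \ref{le:reduced} applies at each step.

\textbf{Step 1: Launch.}
On $[0,1/2]$, let $\lambda(t)=(1-\theta^{t/\delta})/\gamma$.
Then $\lambda(t)=t(1+O(\gamma))$, and $F_k=1$ whenever $t_k\le1/2$.
Extend $\lambda$ to $[1/2,1]$ with values in $[1/4,1]$, bounded second derivative, $\lambda(1)=1$ and $\lambda'(1)=0$.
Set $s_k=0$ while $t_k<1$.

Let $z_k':=z_k-iu_k/\omega$.
Since $u_k=O(1)$ and $u_{k+1}-u_k=O(\delta)$, equation \eqref{eq:z} gives
\begin{equation*}
z'_{k+1}=e^{i\delta\chi'(r_k)}z'_k+\delta u_k\Big(\frac1{r_k^3}-\frac{\chi'(r_k)}\omega\Big)+O(\delta\beta^{-1/2})
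=e^{i\delta\chi'(r_k)}z'_k+O(\delta\beta^{-1/2}).
\end{equation*}
As $z_0=i\chi(1)=O(\beta^{-1/2})$, we have $z_k=O(\beta^{-1/2})$ throughout the launch.
Thus $\cW'(r_k)=O(1)$, and \eqref{eq:v} with $v_0=0$ gives $|v_{k+1}|\lesssim t_k\lesssim\ell_k$.
The increments of $\phi_k$ are $O(\delta)$.
Hence \eqref{eq:good} holds during the launch.

\textbf{Step 2: Pumping.}
Divide $[1,\infty)$ into windows of length $2\pi/\omega$.
Consider a window beginning at time $t'$.
Let $j$ be the first index with $t_j\ge t'$, and let $j'$ be the corresponding index of the next window.
The numbers $z_j$ and $\tilde\phi_j$ are determined by the earlier controls.
Write $z_j=|z_j|\hat z$ with $|\hat z|=1$, and define
\begin{equation*}
\psi(\alpha):=\sin^2(\alpha/2)\re(\hat ze^{i\alpha}).
\end{equation*}
Let $\iota=1$ if $|z_j|<\beta^{-1/4}$ and $\iota=-1$ otherwise.
Let $\iota'=1$ if $\tilde\phi_j<0$ and $\iota'=-1$ otherwise.
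On the window, with $\alpha_k:=\omega(t_k-t')$, set
\begin{equation*}
\lambda(t):=\Big(1+\frac{\iota\,\psi(\omega(t-t'))}{\mu\beta}\Big)^{1/2},\qquad s_k:=\frac{\iota'\psi(\alpha_k)}\omega .
\end{equation*}
Thus $u_k=\iota\psi(\alpha_k)/\beta$.
Both $\psi$ and $\psi'$ vanish at $0$ and $2\pi$, and $\omega^2\asymp\beta$.
Consequently $\lambda$ has the required regularity across windows, $|s_{k+1}-s_k|\lesssim\delta$, and the additional hypotheses of Lemma \ref{le:reduced} hold.

Direct integration gives
\begin{equation}\label{eq:integrals}
\int_0^{2\pi}e^{-i\alpha}\psi(\alpha)\,d\alpha=\frac\pi2\hat z,\qquad
\int_0^{2\pi}\psi(\alpha)\re(\hat ze^{i\alpha})\,d\alpha=\frac\pi2 .
\end{equation}
Within the window, the accumulated phase is $\delta\sum_{m=j}^{k-1}\chi'(r_m)=\alpha_k+O(\ve)$.
The Riemann sums for \eqref{eq:integrals} have mesh $\omega\delta=O(\ve)$.
Iterating \eqref{eq:z} therefore gives $|z_k|=|z_j|+O(\beta^{-3/2})$ and $z_k=e^{i\alpha_k}z_j+O(\ve\beta^{-1/4})$ within the window.
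At its end, \eqref{eq:z}, \eqref{eq:phi} and \eqref{eq:integrals} give
\begin{equation}\label{eq:window}
|z_{j'}|=|z_j|+\frac{\iota\pi/2+O(\ve)}{\omega\beta},\qquad
\tilde\phi_{j'}=\tilde\phi_j+\frac{\iota'\pi|z_j|/2+O(\ve\beta^{-1/4})}{\omega^2}.
\end{equation}

By the first identity, $|z_j|$ reaches $\beta^{-1/4}$ within $O(\beta^{5/4})$ windows, and from then on it equals $\beta^{-1/4}+O(\beta^{-3/2})$.
In particular, $|z_k|\le2\beta^{-1/4}$ at all times.
By the second identity, each window changes $\tilde\phi$ by $O(\beta^{-5/4})$.
The total change before the target amplitude is reached is therefore $O(1)$.
Afterwards, for small $\ve$, the change over each window has the sign $\iota'$, which points toward zero.
Inside a window the change is $O(1/\omega)$.
Hence $|\phi_k|\lesssim1$ for all $k$.
After the launch $\ell_k\asymp1$, so the remaining conditions in \eqref{eq:good} hold too.

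\textbf{Step 3: Extension.}
By Lemma \ref{le:interp}, Theorem \ref{thm:ext} applies to all the indices with $\tau_k\le e^{c_2n}$.
By \eqref{eq:exact}, the method visits the corresponding points, and $\gap(x_k)\gtrsim1$ at each of them.
Since $\tau_k\le3k\delta$, the claim follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}(ii)]
For $\nu\in[0.6,0.9]$ and $\rho=1/(2\nu)$, consider the circle
\begin{equation*}
\Gamma(\tau)=\big(\sqrt{1-\rho^2},\ \rho e^{i\nu\tau}\big)\in\bR\times\bC .
\end{equation*}
It has $\mu=1/4$, $\norm{\Pi_{y_0}\Omega^2y_0}^2=\nu^2/4-1/16$ and $\kappa(\tau)=\rho^2(1-\cos\nu\tau)$.
Thus it is a track of range $\pi/\nu$, and $\cW$, $\chi$ and $\omega$ do not depend on $\nu$.

Choose an integer $N$ such that $t_*:=N\delta\in[8,9]$ and $\omega t_*$ is within $\omega\delta$ of $2\pi\mathbb Z$.
Then choose $\omega'=\omega+O(\omega\delta)$ with $\omega't_*\in2\pi\mathbb Z$.
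For $\zeta\in\bC$ with $|\zeta|\le1$ and for $\sigma\in[-1,1]$, take the $N$-periodic controls and the initial state
\begin{equation*}
u_k=\frac1\beta\re\big(\zeta e^{i\omega'k\delta}\big),\qquad s_k=\frac\sigma\omega\cos(\omega'k\delta),\qquad z_0=\sqrt\ve\,\beta^{-1/4},
\end{equation*}
with $\ell_k=(1+u_k/\mu)^{1/2}$.
Note that $z_0\ge\beta^{-3/8}$.
By induction, all parts of Lemma \ref{le:reduced} apply for $0\le k\le N$, and $|z_k|=z_0+O(1/\beta)$.

We need a finer estimate of the phase $\Theta_k:=\delta\sum_{m=0}^{k-1}\chi'(r_m)$.
Taylor's formula and \eqref{eq:v} give
\begin{equation*}
\chi'(r_m)=\omega+\frac{\chi''(r_*)}{\omega^2}\cW'(r_m)+O(1/\beta),\qquad
\delta\cW'(r_m)=v_m-v_{m+1}+O(\delta/\beta).
\end{equation*}
The sum telescopes, so $\Theta_k=\omega'k\delta+O(z_0/\omega)$.
Since $z_0^2/\omega\le\ve/\beta$, iterating \eqref{eq:z} gives $v_k=z_0\cos(\omega'k\delta)+O(1/\beta)$.
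Using $\sum_{k=0}^{N-1}e^{2i\omega'k\delta}=0$ in \eqref{eq:z} and \eqref{eq:phi}, we obtain
\begin{equation*}
z_N-z_0=\frac{t_*}{2\beta}\big(\zeta+O(\ve)\big),\qquad
\phi_N=\frac{t_*z_0}{2\omega}\big(\sigma+O(\sqrt\ve)\big).
\end{equation*}
Also $\tau_N=t_*+O(\ve)$, because $w_k=1+O(\ve)$.
For small $\ve$, the continuous map
\begin{equation*}
(\zeta,\sigma,\nu)\longmapsto\Big(\zeta-\frac{2\beta}{t_*}(z_N-z_0),\ \ \sigma-\frac{2\omega}{t_*z_0}\phi_N,\ \ \frac{2\pi}{\tau_N}\Big)
\end{equation*}
therefore sends $\{|\zeta|\le1\}\times[-1,1]\times[0.6,0.9]$ into itself.
By Brouwer's theorem it has a fixed point.
At that point $z_N=z_0$, $\phi_N=0$ and $\tau_N=2\pi/\nu$.

The number $z_k$ determines $(r_{k-1},r_k)$, the controls are $N$-periodic, and $e^{\tau_N\Omega}=I$.
Hence the whole sequence $(x_k,\phi_k,g_k)$ is $N$-periodic.
It satisfies \eqref{eq:good}, since $\ell_k\asymp1$, the second differences of $\ell_k$ are $O(\delta^2)$, and the increments of $s_k$, $r_k$ and $\phi_k$ are $O(\delta)$.
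Any two points of the orbit can be represented by indices with $|\tau_k-\tau_j|\le\pi/\nu$.
Lemma \ref{le:interp}, Theorem \ref{thm:ext} and \eqref{eq:exact} now give the required objective.
The bound on the distance to the sphere is part of Lemma \ref{le:reduced}.
\end{proof}

\end{appendices}

\end{document}
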